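# On Randomized CUR Approximations That Are Nearly Nonexpansive in Mean Square

Claude

*Autonomous unpublished manuscript*

***Abstract*—For $0<\varepsilon\le1$, we construct a randomized CUR approximation that reproduces matrices of rank at most $k$ and keeps $O(k/\varepsilon)$ columns and rows in expectation. Its expected squared Frobenius error is at most $1+\varepsilon$ times the best rank $k$ error. If it is run with one random seed on $A$ and on $A+E$, where $A$ and $E$ are arbitrary but independent of the seed, then the expected squared Frobenius distance between the outputs is at most $(1+\varepsilon)\|E\|_F^2$. For large matrices, this stability requires order $k/\varepsilon$ columns and rows, and no moment above the second has a dimension-free bound.**

## I. Introduction

Low-rank approximations are usually computed from inexact data, so it matters how they respond when a matrix $A$ is replaced by $\tilde A=A+E$. The truncated Singular Value Decomposition (SVD) $A_k$ is the most accurate rank $k$ approximation, but it jumps when two singular values cross. A CUR approximation is built from a column submatrix $C$ and a row submatrix $R$ of the data, which makes it easier to interpret. It also has two further sources of instability: the selected indices may change, and the middle matrix may be badly conditioned.

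Hamm and Huang [10] asked for a middle matrix $f(A)$ that gives $A=Cf(A)R$ at low rank and is stable under perturbation, and they left stability for general matrices open. Exactness forces $f(a)=1/a$ already for $1\times1$ matrices, so a uniform estimate has to concern the product $\Phi(A)=Cf(A)R$. This leads to two questions:

- Can the columns, the rows and $f$ be chosen so that $\Phi$ is stable at every matrix?
- How small can the noise amplification be for a given number of columns and rows?

We answer both in mean square for the Frobenius norm. For $0<\varepsilon\le1$, Theorem IV.4 gives a randomized $\Phi$ with the following properties for all real $A$ and $E$ that do not depend on the seed:

- $\Phi(A)$ uses $O(k/\varepsilon)$ columns and rows in expectation,
- $\mathbb E\|A-\Phi(A)\|_F^2\le(1+\varepsilon)\|A-A_k\|_F^2$, and
- $\mathbb E\|\Phi(A+E)-\Phi(A)\|_F^2\le(1+\varepsilon)\|E\|_F^2$ when both runs use the same seed.

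No spectral gap, incoherence or small-noise hypothesis is needed. Section V shows that the trade-off has the optimal order. Among schemes exact at rank $k$ with $s$ columns and rows in expectation, the least mean-square amplification is $1+\Theta(k/s)$, provided $s/k$ exceeds an absolute constant and both dimensions are at least $2s$.

The closest perturbation results keep the indices fixed and assume that $A$ has rank $k$. The bounds in [10], [11] involve pseudoinverses of submatrices of the singular vectors, whose norms may grow with the dimensions. Huang [12] computes the derivative of the rank-truncated CUR map in that setting, and Park and Nakatsukasa [15] study rounding errors. Boutsidis and Woodruff [4] attain the above accuracy with $O(k/\varepsilon)$ columns and rows, but do not give a Lipschitz estimate. Related notions of stability include Lipschitz continuity of randomized graph algorithms [13], and average sensitivity [16] and recourse [17] for low-rank approximation.

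Our middle matrix depends on all of $A$, as does the common choice $C^\dagger AR^\dagger$. Unlike the middle matrix in [4], it may have rank greater than $k$. Theorem V.1 shows that the extra rank is necessary.

## II. Exact CUR Schemes

All matrices are real, and $A\in\mathbb R^{m\times n}$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$. We write $A(I,J)$ for submatrices, $\mathrm{Id}$ for the identity, and $\|\cdot\|$ for the spectral or Euclidean norm. For an odd function $h$, the matrix $h(A)$ is obtained by applying $h$ to the singular values in an SVD of $A$. The symbol $\lesssim$ hides an absolute constant, which never depends on the parameter $\eta$ introduced below. A dot denotes a derivative in $t$.

Our starting point is the classical exact decomposition.

**Theorem II.1** ([9]; see [10])**.** *If $\operatorname{rank}A(I,J)=\operatorname{rank}A$, then $A=A(:,J)\,A(I,J)^\dagger A(I,:)$.*

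**Definition II.2.** A *CUR scheme* assigns to each $A$, and each value of a random seed, index sets $I,J$ and a matrix $f(A)$. Its output is
$$\Phi(A)=A(:,J)\,f(A)\,A(I,:).$$
It is *$k$-exact* if $\Phi(A)=A$ whenever $\operatorname{rank}A\le k$. It has *size at most $s$* if $\mathbb E|I|\le s$ and $\mathbb E|J|\le s$ for every $A$.

Expectations are over the seed. All inputs share one seed unless stated otherwise.

## III. Unbiased Column Selection and the Approximation

### A. Selecting columns

We visit the columns in order and multiply the coefficients of each by a random number of mean one, which is usually zero. The remaining columns compensate for the change.

Randomizing and then compensating is the principle of balanced sampling [8]. A single pass with adaptive probabilities is used for spectral sparsification in [6], following [2]. We apply the procedure to vectors whose squared norms are ridge leverage scores [5], and obtain an unbiased estimate of a ridge projection, as determinantal sampling does [7]. The additional property needed here is the derivative bound in Proposition III.1(c).

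Fix a $C^1$ function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. For $\theta\ge0$ and $u\in(0,1)$, put
$$\omega(\theta,u)=1+\chi(\theta)\left(\frac{2(\theta-u)_+}{\theta^2}-1\right),$$
where the fraction is zero for $\theta\le u$. Thus $\omega=1$ for $\theta\ge1$, and $\omega=0$ for $\theta\le\min\{u,\frac12\}$.

Let $u$ be uniform and $0<\theta<1$. The fraction has mean $1$ and second moment $4/(3\theta)$. Its $\theta$-derivative is $2\theta^{-3}(2u-\theta)\mathbf 1_{u<\theta}$, which has mean $0$ and second moment $4/(3\theta^3)$. Consequently,
$$
\begin{gathered}
\mathbb E\omega=1,\qquad \mathbb E\,\partial_\theta\omega=0,\qquad \mathbb P(\omega\ne0)\le2\theta,\\
|\omega-1|\le2/\theta,\qquad \mathbb E(\omega-1)^2\lesssim\theta^{-1},\qquad \mathbb E(\partial_\theta\omega)^2\lesssim\theta^{-3}.
\end{gathered}\tag{1}
$$

Let $0<\eta\le\frac12$, and let $B=[b_1,\dots,b_n]\in\mathbb R^{m\times n}$ satisfy $\|B\|\le1$. The seed consists of independent uniform variables $u_1,\dots,u_n$. Start from $\Lambda_0=0\in\mathbb R^{m\times m}$ and $Z_0=B^T$. For $j=1,\dots,n$, set
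$$
y_j=(\mathrm{Id}-\Lambda_{j-1})b_j,\qquad \theta_j=\frac{\|y_j\|^2}{\eta^2},\qquad \omega_j=\omega(\theta_j,u_j),\qquad \rho_j=\frac{\omega_j-1}{1-b_j^Ty_j},
$$
$$
\Lambda_j=\Lambda_{j-1}+\rho_jy_jy_j^T,\qquad Z_j=Z_{j-1}+\rho_j(e_j-Z_{j-1}b_j)y_j^T. \tag{2}
$$
When $\theta_j\ge1$, we take $\rho_j=0$. Otherwise $|b_j^Ty_j|\le\|y_j\|<\frac12$, so the denominator is at least $\frac12$. The outputs are $\Lambda=\Lambda_n$, $Z=Z_n$ and $J=\{j:\omega_j\ne0\}$.

**Proposition III.1.** *The following hold whenever $\eta$ is below a suitable absolute constant.*

*(a) The rows of $Z$ outside $J$ vanish, and $BZ=BB^T+(\mathrm{Id}-BB^T)\Lambda$.*

*(b) The matrix $\Lambda$ is symmetric, and*
$$\mathbb E\Lambda=0,\qquad \|\mathbb E\Lambda^2\|\lesssim\eta^2,\qquad \mathbb E|J|\le4\eta^{-2}\|B\|_F^2.$$

*(c) Let $B(t)$ be Lipschitz on a compact interval, with $\|B(t)\|\le1$. Then $\Lambda(t)$ is Lipschitz for every seed. At each $t$ where $\dot B$ exists, $\dot\Lambda$ exists almost surely and*
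$$\mathbb E\|\dot\Lambda\|_F^2\lesssim\eta^2\|\dot B\|_F^2.$$

*Proof.* (a) We show by induction that
$$BZ_j=\mathrm{Id}-(\mathrm{Id}-BB^T)(\mathrm{Id}-\Lambda_j),\qquad Z_j(i,:)=b_i^T(\mathrm{Id}-\Lambda_j)\quad(i>j).$$
Both identities hold for $j=0$. The first identity at step $j-1$ gives
$$B(e_j-Z_{j-1}b_j)=(\mathrm{Id}-BB^T)y_j,$$
so (2) preserves it. Row $i>j$ of $Z_{j-1}$ changes by $-\rho_j(b_i^Ty_j)y_j^T$, which preserves the second.

Row $j$ of $Z_{j-1}$ is $y_j^T$, so
$$Z_j(j,:)=\bigl(1+\rho_j(1-b_j^Ty_j)\bigr)y_j^T=\omega_jy_j^T.$$
If this row is zero, later updates leave it zero.

(b) Let $\mathbb E_j$ denote expectation conditional on $u_1,\dots,u_{j-1}$. By (1), the increments $\Delta_j=\rho_jy_jy_j^T$ are bounded and satisfy
$$\mathbb E_j\Delta_j=0,\qquad \mathbb E_j\Delta_j^2\preceq c_1\eta^2y_jy_j^T$$
for an absolute constant $c_1$. Hence $(\Lambda_j)$ is a martingale, and $y_j=\mathbb E_j[(\mathrm{Id}-\Lambda)b_j]$. Orthogonality of the increments and Jensen's inequality give
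$$
\mathbb E\Lambda^2\preceq c_1\eta^2\sum_j\mathbb E\,y_jy_j^T
\preceq c_1\eta^2\,\mathbb E\bigl[(\mathrm{Id}-\Lambda)BB^T(\mathrm{Id}-\Lambda)\bigr]
\preceq c_1\eta^2(\mathrm{Id}+\mathbb E\Lambda^2).
$$
If $c_1\eta^2\le\frac12$, then $\mathbb E\Lambda^2\preceq2c_1\eta^2\mathrm{Id}\preceq\mathrm{Id}$. By Jensen's inequality again, every fixed vector $v$ satisfies
$$\mathbb E\|(\mathrm{Id}-\Lambda_{j-1})v\|^2\le2\|v\|^2. \tag{3}$$
Therefore $\mathbb P(j\in J)\le2\mathbb E\theta_j\le4\eta^{-2}\|b_j\|^2$, and we sum over $j$.

(c) For fixed $u_j$, the increment $\Delta_j$ is a locally Lipschitz function of $(\Lambda_{j-1},b_j)$. It is differentiable unless $\theta_j=u_j$, and this event has probability zero at any given $t$. This proves the regularity claims.

If $\theta_j=0$ or $\theta_j\ge1$, then $\dot\Delta_j=0$. In the remaining case, omitting the index $j$,
$$
\dot\Delta=(\partial_\theta\omega)\,\dot\theta\,\frac{yy^T}{1-b^Ty}+(\omega-1)\frac{d}{dt}\frac{yy^T}{1-b^Ty}.
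$$
Here $|\dot\theta|\le2\theta\|\dot y\|/\|y\|$. Since $\|b\|\le1$ and $\|y\|\le\frac12$, the last derivative has Frobenius norm $\lesssim\|y\|(\|\dot y\|+\|\dot b\|)$. Using (1) and $\|y\|^2/\theta=\eta^2$, we obtain
$$\mathbb E_j\dot\Delta_j=0,\qquad \mathbb E_j\|\dot\Delta_j\|_F^2\lesssim\eta^2\bigl(\|\dot y_j\|^2+\|\dot b_j\|^2\bigr).$$

Now $\dot y_j=(\mathrm{Id}-\Lambda_{j-1})\dot b_j-\dot\Lambda_{j-1}b_j$. By induction on $j$, the sequence $(\dot\Lambda_j)$ is a square-integrable martingale. In particular,
$$\sum_j\mathbb E\|\dot\Lambda_{j-1}b_j\|^2\le\sum_j\mathbb E\|\dot\Lambda b_j\|^2=\mathbb E\|\dot\Lambda B\|_F^2\le\mathbb E\|\dot\Lambda\|_F^2.$$
Together with (3), this yields
$$\mathbb E\|\dot\Lambda\|_F^2=\sum_j\mathbb E\|\dot\Delta_j\|_F^2\lesssim\eta^2\bigl(\|\dot B\|_F^2+\mathbb E\|\dot\Lambda\|_F^2\bigr).$$
For small $\eta$, the last term is absorbed into the left-hand side. □

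### B. Choosing the middle matrix

The mean of our approximation will be a shrinkage of the singular values of $A$. Define
$$p(x)=\frac{x^2}{1+x^2},\qquad \varphi(x)=\int_0^xp(z)^4\,dz,\qquad \psi(x)=x^2-\varphi(x)^2.$$
For $x>0$, we have $0<\varphi\le xp^4$ and $0<1-\varphi'\le4/(1+x^2)$. Also,
$$\psi'=2(x-\varphi)+2\varphi(1-\varphi'),\qquad x\psi'-\psi=(x-\varphi)^2+2x\varphi(1-\varphi').$$
It follows that, for $x>0$,
$$0<x-\varphi\le2\pi,\qquad p\le\psi\le x^2,\qquad 0<\psi'\le17,\qquad x\psi'-\psi\le48. \tag{4}$$
Moreover, $\psi\ge x(x-\varphi)\to\infty$ as $x\to\infty$.

We also use the smooth odd functions
$$g=\frac{\varphi}{p^2},\qquad h_1=\frac{pg}{\sqrt{1+x^2}},\qquad h_2=\frac{g}{1+x^2},$$
all equal to zero at the origin. Since $g^2\le x\varphi\le x^2$,
$$h_1^2,\ h_2^2\le\min\{x\varphi,1\}\le2p. \tag{5}$$

Fix $k\ge1$ and $0<\varepsilon\le1$, and put $d=250k/\varepsilon$. If $\operatorname{rank}A\le k$, apply Theorem II.1 with $|I|=|J|=\operatorname{rank}A$, so that $\Phi(A)=A$. Otherwise proceed as follows.

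1. Let $\tau>0$ be the unique solution of
$$\sum_{i>k}\psi(\sigma_i/\tau)=d. \tag{6}$$
2. Set $X=A/\tau$, $S=(\mathrm{Id}+XX^T)^{-1/2}$, $S'=(\mathrm{Id}+X^TX)^{-1/2}$ and $B=SX=XS'$.
3. Run (2) on $B$ to obtain $(\Lambda,Z,J)$. With an independent seed, run it on $B^T$ to obtain $(\Lambda',Z',I)$.
4. Take
$$f(A)=\tau^{-1}Z(J,:)\,h_2(X)\,Z'(I,:)^T.$$

The work consists of one SVD, the scalar equation (6), and two passes of rank-one updates.

By Proposition III.1(a) and $BB^T=\mathrm{Id}-S^2$, we have $XZS=\mathrm{Id}-S^2+S\Lambda S$, and likewise for the rows. Since $h_2(X)=Sg(X)S'$,
$$
\Phi(A)=\tau(\mathrm{Id}-S^2+S\Lambda S)\,g(X)\,(\mathrm{Id}-S'^2+S'\Lambda'S')=\tau\varphi(X)+\tau N, \tag{7}
$$
where
$$N=S\Lambda h_1(X)+h_1(X)\Lambda'S'+S\Lambda h_2(X)\Lambda'S'. \tag{8}$$
The matrices $\Lambda$ and $\Lambda'$ are independent and centered, so $\mathbb EN=0$.

We will use the following consequence of Proposition III.1(b). If $H$ is independent of $\Lambda$, then
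$$\mathbb E\|\Lambda H\|_F^2\lesssim\eta^2\,\mathbb E\|H\|_F^2. \tag{9}$$
The same holds for multiplication on the right, and for $\Lambda'$.

Write $x_i=\sigma_i/\tau$. By (4) and (6),
$$\|B\|_F^2=\sum_ip(x_i)\le k+d\le2d. \tag{10}$$
As $\|S\|,\|S'\|\le1$, estimates (5), (9) and (10) give
$$\mathbb E\|N\|_F^2\lesssim\eta^2\sum_i\min\{x_i\varphi(x_i),1\}\lesssim\eta^2d. \tag{11}$$

**Proposition III.2.** *If $\eta$ is below a suitable absolute constant, then the scheme has size at most $8d/\eta^2$, and every $A$ satisfies*
$$\mathbb E\|A-\Phi(A)\|_F^2\le(1+\varepsilon)\|A-A_k\|_F^2.$$

*Proof.* We may assume that $\operatorname{rank}A>k$. The size bound follows from Proposition III.1(b) and (10). For small $\eta$, (7), (11) and $\mathbb EN=0$ give
$$\mathbb E\|A-\Phi(A)\|_F^2\le\tau^2\sum_i\Bigl[(x_i-\varphi(x_i))^2+\min\{x_i\varphi(x_i),1\}\Bigr].$$
Each bracket is at most $x_i^2$, because $0\le\varphi(x_i)\le x_i$. It is also at most $4\pi^2+1<41$. Use the first bound for $i>k$ and the second for $i\le k$. The error is then at most $\|A-A_k\|_F^2+41k\tau^2$. Finally, (4) and (6) give $d\tau^2\le\|A-A_k\|_F^2$, and $41k/d\le\varepsilon$. □

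## IV. Perturbations of the Approximation

We now differentiate along the line $A(t)=A+tE$. The mean in (7) moves more slowly than the theorem allows, and the difference will cover the motion of the random term.

To measure that difference, write
$$\widehat X=\begin{bmatrix}0&X\\X^T&0\end{bmatrix}.$$
Let $\lambda_a$ be the eigenvalues of $\widehat X$, and put $\mu_{ab}=\max\{|\lambda_a|,|\lambda_b|\}$. For $V\in\mathbb R^{m\times n}$, let $v_{ab}$ be the entries of $\widehat V$ in an orthonormal eigenbasis of $\widehat X$. Define
$$\|V\|_X^2=\frac12\sum_{a,b}\frac{v_{ab}^2}{1+\mu_{ab}^2}.$$
Without the denominators, this sum would equal $\|V\|_F^2$.

**Lemma IV.1.** *At a point where a curve $X(t)$ is differentiable,*
$$\Bigl\|\frac{d}{dt}\varphi(X)\Bigr\|_F^2\le\|\dot X\|_F^2-\|\dot X\|_X^2.$$
*The derivatives of $S$, $S'$, $B$, $h_1(X)$ and $h_2(X)$ have Frobenius norm $\lesssim\|\dot X\|_X$.*

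*Proof.* We use the Daleckii–Krein formula [3, Theorem V.3.3]. For $h\in C^1(\mathbb R)$, the derivative of $h$ at $\widehat X$ in the direction $\widehat V$ has entries $h[\lambda_a,\lambda_b]v_{ab}$ in the eigenbasis. Here $h[\cdot,\cdot]$ is the divided difference, equal to $h'$ when its arguments coincide. If $h$ is odd, then $h(\widehat X)=\widehat{h(X)}$. If $h(x)=(1+x^2)^{-1/2}$, then $h(\widehat X)=\operatorname{diag}(S,S')$.

The mean value theorem gives
$$\varphi[\lambda_a,\lambda_b]^2\le p(\mu_{ab})=1-\frac1{1+\mu_{ab}^2},$$
which proves the first claim.

Each of the functions $(1+x^2)^{-1/2}$, $x(1+x^2)^{-1/2}$, $h_1$ and $h_2$ satisfies $|h'(x)|\lesssim(1+x^2)^{-1}$. For the last two, note that on $x\ge1$,
$$h_1=\frac{\varphi}{x}\cdot\frac1{\sqrt p},\qquad h_2=\frac{\varphi}{x}\cdot\frac1{xp},\qquad \Bigl(\frac{\varphi}{x}\Bigr)'=\frac{(x-\varphi)-x(1-\varphi')}{x^2}=O(x^{-2}).$$

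It remains to show that any such $h$ satisfies $|h[\lambda_a,\lambda_b]|\lesssim(1+\mu_{ab}^2)^{-1/2}$. If $\mu_{ab}\le1$, use that $h'$ is bounded. If $\mu_{ab}>1$ and $|\lambda_a-\lambda_b|\ge\mu_{ab}/2$, use that $h'$ is integrable. In the remaining case, every point between $\lambda_a$ and $\lambda_b$ has modulus at least $\mu_{ab}/2$, and the mean value theorem applies. □

For the next two propositions, $t$ ranges over a compact interval on which $\operatorname{rank}A(t)>k$. By Mirsky's inequality, the singular values are Lipschitz in $t$, with $\sum_i\dot\sigma_i^2\le\|E\|_F^2$ almost everywhere. The left-hand side of (6) has strictly negative $\tau$-derivative. The implicit function theorem therefore shows that $\tau(t)$, and hence $X(t)$, is Lipschitz.

**Proposition IV.2.** *For almost every $t$, the mean $M=\tau\varphi(X)$ satisfies*
$$\|\dot M\|_F^2+\tau^2\|\dot X\|_X^2+\frac d2\,\dot\tau^2\le(1+\varepsilon)\|E\|_F^2.$$

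*Proof.* Let $\Psi=\|X\|_F^2-\|\varphi(X)\|_F^2$. Expand the squared norms of
$$E=\dot\tau X+\tau\dot X,\qquad \dot M=\dot\tau\varphi(X)+\tau\frac{d}{dt}\varphi(X),$$
and subtract. Lemma IV.1 gives
$$\|E\|_F^2-\|\dot M\|_F^2\ge\dot\tau^2\Psi+\tau\dot\tau\dot\Psi+\tau^2\|\dot X\|_X^2.$$

By (6), $\Psi=d+\sum_{i\le k}\psi(x_i)$. Since $\tau\dot x_i=\dot\sigma_i-x_i\dot\tau$, the bounds (4) give
$$
\begin{aligned}
\dot\tau^2\Psi+\tau\dot\tau\dot\Psi
&=d\dot\tau^2-\dot\tau^2\sum_{i\le k}\bigl(x_i\psi'(x_i)-\psi(x_i)\bigr)+\dot\tau\sum_{i\le k}\psi'(x_i)\dot\sigma_i\\
&\ge(d-48k)\dot\tau^2-17\sqrt k\,|\dot\tau|\,\|E\|_F\\
&\ge\Bigl(d-48k-\frac{73k}{\varepsilon}\Bigr)\dot\tau^2-\varepsilon\|E\|_F^2.
\end{aligned}
$$
As $d=250k/\varepsilon$, the coefficient of $\dot\tau^2$ is at least $d/2$. □

**Proposition IV.3.** *For every seed, $\tau N$ is Lipschitz in $t$. For almost every $t$,*
$$\mathbb E\Bigl\|\frac{d}{dt}(\tau N)\Bigr\|_F^2\lesssim\eta^2\Bigl(\tau^2\|\dot X\|_X^2+\frac d2\,\dot\tau^2\Bigr).$$

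*Proof.* Every factor in (8) is Lipschitz in $t$. By Proposition III.1(c) and Lemma IV.1,
$$\mathbb E\|\dot\Lambda\|_F^2+\mathbb E\|\dot\Lambda'\|_F^2\lesssim\eta^2\|\dot X\|_X^2.$$
Differentiate (8) by the product rule. In each resulting term, remove the undifferentiated factors, working from the two ends toward the differentiated one. The deterministic factors have spectral norm at most one. A factor $\Lambda$ or $\Lambda'$ is independent of the rest of its term, so (9) removes it. For example,
$$\mathbb E\|S\dot\Lambda h_2(X)\Lambda'S'\|_F^2\lesssim\eta^2\,\mathbb E\|\dot\Lambda h_2(X)\|_F^2\le\eta^2\,\mathbb E\|\dot\Lambda\|_F^2.$$
Lemma IV.1 bounds the derivative of each deterministic factor. Since every term contains a random factor, we obtain $\mathbb E\|\dot N\|_F^2\lesssim\eta^2\|\dot X\|_X^2$. The claim follows from (11) and $\frac{d}{dt}(\tau N)=\dot\tau N+\tau\dot N$. □

These two estimates combine to give the main result.

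**Theorem IV.4.** *There is an absolute constant $c$ with the following property. For all $m,n,k\ge1$ and $0<\varepsilon\le1$, there is a $k$-exact CUR scheme on $\mathbb R^{m\times n}$ of size at most $ck/\varepsilon$ such that, for all fixed $A$ and $E$,*
$$\mathbb E\|A-\Phi(A)\|_F^2\le(1+\varepsilon)\|A-A_k\|_F^2 \tag{12}$$
*and*
$$\mathbb E\|\Phi(A+E)-\Phi(A)\|_F^2\le(1+\varepsilon)\|E\|_F^2. \tag{13}$$

*Proof.* Fix an absolute constant $\eta$ small enough for Propositions III.1 and III.2. Require also that $\eta^2$ times the implied constant in Proposition IV.3 be at most one. Proposition III.2 gives the size bound and (12).

Suppose that $\operatorname{rank}A(t)>k$ on $[a,b]$. Since $N$ is centered, the cross term between the increments of $M$ and $\tau N$ has mean zero. The Cauchy–Schwarz inequality, Fubini's theorem, and Propositions IV.2 and IV.3 give
$$
\begin{aligned}
\mathbb E\|\Phi(A(b))-\Phi(A(a))\|_F^2
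&\le(b-a)\int_a^b\Bigl(\|\dot M\|_F^2+\mathbb E\Bigl\|\frac{d}{dt}(\tau N)\Bigr\|_F^2\Bigr)dt\\
&\le(1+\varepsilon)(b-a)^2\|E\|_F^2.
\end{aligned}
$$

The minors of $A(t)$ are polynomials in $t$. Hence $\operatorname{rank}A(t)\le k$ holds either for every $t$ or for only finitely many. In the first case, (13) follows from exactness. In the second, (12) shows that $t\mapsto\Phi(A(t))$ is continuous in mean square at the exceptional points. The displayed bound therefore extends to the closed intervals into which these points divide $[0,1]$. The triangle inequality in $L^2$ now gives (13). □

In the low-rank plus noise model of [10], exactness turns (13) into a recovery estimate.

**Corollary IV.5.** *If $\operatorname{rank}A\le k$ and $\tilde A=A+E$, with $E$ fixed but of any size, then*
$$\mathbb E\|A-\Phi(\tilde A)\|_F^2\le(1+\varepsilon)\|E\|_F^2.$$

The columns and rows here are selected from $\tilde A$ alone. The truncated SVD does not satisfy this bound. For $A=\operatorname{diag}(1,0)$ and $E=\operatorname{diag}(-\frac12,\frac12+t)$, the ratio $\|A-\tilde A_1\|_F^2/\|E\|_F^2$ tends to $5/2$ as $t\downarrow0$.

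A constant close to one also allows CUR compression after every step of a contractive iteration. Soft thresholding is used for the same purpose in [1].

**Corollary IV.6.** *Let $G$ be a contraction of $(\mathbb R^{m\times n},\|\cdot\|_F)$ with constant $\kappa<1$ and fixed point $A$. Take $\varepsilon=1-\kappa$. Starting from any $Y_0$, let $Y_{j+1}=\Phi(G(Y_j))$, with a fresh independent seed at each step. Then*
$$\bigl(\mathbb E\|Y_j-A\|_F^2\bigr)^{1/2}\le\Bigl(\frac{1+\kappa}2\Bigr)^j\|Y_0-A\|_F+\frac{3\|A-A_k\|_F}{1-\kappa}.$$

*Proof.* Call the left-hand side $\delta_j$. Condition on $Y_j$ and compare $\Phi(G(Y_j))$ with $\Phi(A)$ for the new seed. Then (12) and (13) give
$$\delta_{j+1}\le\sqrt{1+\varepsilon}\,\bigl(\kappa\delta_j+\|A-A_k\|_F\bigr).$$
Since $\kappa\sqrt{1+\varepsilon}\le(1+\kappa)/2$, summing the geometric series proves the claim. □

## V. Extremal Examples

Two families of matrices show the limits of Theorem IV.4. The first compares a flat spectrum with rescaled coordinate projections, in the spirit of the lower bound for thresholding operators in [14]. It does not use the CUR structure.

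**Theorem V.1.** *Let $s\ge k$ be an integer with $2s\le\min\{m,n\}$. Let $\Phi$ be a random map on $\mathbb R^{m\times n}$ that fixes all matrices of rank at most $k$, with $\mathbb E\operatorname{rank}\Phi(A)\le s$ for every $A$. If*
$$\mathbb E\|\Phi(A+E)-\Phi(A)\|_F^2\le L^2\|E\|_F^2$$
*for all $A$ and $E$, then $L^2\ge1+k/(4s)$.*

*Proof.* Let $A=\sum_{i\le2s}e_ie_i^T$. For each $k$-element set $T\subset\{1,\dots,2s\}$, let
$$A^{(T)}=\frac{2s}{k}\sum_{i\in T}e_ie_i^T.$$
These matrices are fixed by $\Phi$, their average is $A$, and
$$\|A^{(T)}\|_F^2=\frac{4s^2}k,\qquad\|A-A^{(T)}\|_F^2=\frac{4s^2}k-2s.$$
Put $Y=\Phi(A)$. Since $\|A\|=1$, we have $\langle Y,A\rangle\le\sqrt{\operatorname{rank}Y}\,\|Y\|_F$. The average over $T$ of $\|Y-A^{(T)}\|_F^2$ is therefore
$$\|Y\|_F^2-2\langle Y,A\rangle+\frac{4s^2}k\ge\frac{4s^2}k-\operatorname{rank}Y.$$
Taking expectations gives $4s^2/k-s\le L^2(4s^2/k-2s)$, which implies the claim. □

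Now take $\varepsilon=ck/s$ in Theorem IV.4. For integers $s$ with $ck\le s\le\frac12\min\{m,n\}$, the infimum $L_*$ of the mean-square Lipschitz constants of $k$-exact CUR schemes of size at most $s$ satisfies
$$1+\frac{k}{4s}\le L_*^2\le1+\frac{ck}{s}.$$

The second example shows that randomization is necessary, and that the second moment is the highest one with a dimension-free bound. Write $\|Y\|_{L^q}=(\mathbb E\|Y\|_F^q)^{1/q}$, with the essential supremum when $q=\infty$.

**Theorem V.2.** *Let $m\ge n+2$ and $2<q\le\infty$. Suppose that a $1$-exact CUR scheme on $\mathbb R^{m\times n}$ has size at most $s$ and satisfies*
$$\|\Phi(A+E)-\Phi(A)\|_{L^q}\le L\|E\|_F$$
*for all $A$ and $E$. Then*
$$L\ge\frac{n^{1/2-1/q}}{s^{1-1/q}}.$$
*In particular, a deterministic scheme has $L\ge\sqrt n/s$.*

*Proof.* For $t>0$, let $A$ have first row $\mathbf 1^T/\sqrt n$, followed by the $n\times n$ block $t\,\mathrm{Id}$, followed by zero rows. Write $\Phi(A)=AH$, where the rows of $H$ outside $J$ vanish.

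The matrix $A$ is at distance $t\sqrt n$ from the rank-one matrix that keeps only its first row. By exactness and the Lipschitz bound, the first row of $\Phi(A)$ has expected norm at least $1-Lt\sqrt n$. Hence
$$\sqrt n\,(1-Lt\sqrt n)\le\mathbb E\sum_{j\in J}\|H(j,:)\|. \tag{14}$$

Fix $j$ and $\delta>0$. Let $A'=A+\delta e_{n+2}e_j^T$, and write $\Phi(A')=A'H'$. Rows $2,\dots,n+1$ of $\Phi(A')-\Phi(A)$ form $t(H'-H)$, and row $n+2$ is $\delta H'(j,:)$. Thus
$$\|H(j,:)\|\le\Bigl(\frac1\delta+\frac1t\Bigr)\|\Phi(A')-\Phi(A)\|_F.$$
Taking $L^q$ norms and letting $\delta\downarrow0$ gives $\|H(j,:)\|_{L^q}\le L$ for every $j$. By Hölder's inequality, the right-hand side of (14) is at most $s^{1-1/q}n^{1/q}L$. Letting $t\downarrow0$ completes the proof. □

We have not optimized the constant $c$. We also do not know whether the expected size in Theorem IV.4 can be replaced by a bound that holds for every seed, or whether (13) can be attained with a middle matrix computed from the weighted intersection alone.
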